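\documentclass{article}
\usepackage{amsmath, amsthm, amsfonts}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\mode}[1]{\tilde{\theta}^{(#1)}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{Posterior Modes under Competing Prior Copulas:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two priors with common marginals and different copulas generally lead to different posterior modes. A theorem of Hagar and Stevens gives the limiting probability that one mode is closer to the true parameter than the other. It states that this limit is $1/2$ where the log-ratio of the copula densities has nonzero gradient and $1$ where that log-ratio has a local maximum. We treat both cases with one identity, obtained by subtracting the equations that the two modes satisfy. Under the smoothness and consistency conditions implicit in the original argument, the first assertion follows in a few lines. The second assertion is false as stated, even for a bivariate normal mean. The same identity gives the correct limit and shows that the value $1$ is restored, at every maximum of finite order, when distance is measured with the Fisher information.
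\end{abstract}

\section{Introduction}

\subsection{Overview of Copula-Based Priors}

A Bayesian analysis of a parameter $\theta = (\theta_1, \dots, \theta_d) \in \Theta$ starts from prior beliefs about each component and about how the components vary together. Copulas let these two kinds of belief be specified separately. Given marginal distribution functions $F_j$ with densities $f_j$, two copula densities $c_1$ and $c_2$ define the priors
\begin{equation}\label{eq:prior}
p_k(\theta) = c_k\big(F_1(\theta_1), \dots, F_d(\theta_d)\big) \prod_{j=1}^d f_j(\theta_j), \qquad k = 1, 2.
\end{equation}
\citet{elfadaly2017} and \citet{wilson2018} developed methods to elicit such priors for multinomial models. \citet{michimae2022} used them in ridge regression, where simulations favoured some copula families over others. It is therefore of interest to know when a change of copula reliably improves a point estimate.

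\subsection{Background on the Comparison of Posterior Modes}\label{sec:claim}

Let $Y_1, \dots, Y_n$ be independent draws from a model $m(\cdot \mid \theta_0)$, where $\theta_0$ is an interior point of $\Theta$, and let $\ell_n$ be the log-likelihood. The posterior mode $\mode{k}$ maximizes $\ell_n + \log p_k$, and $\D_k = \lVert \mode{k} - \theta_0 \rVert$ is its Euclidean error. We write
\[
h = \log c_2 - \log c_1 \qquad \text{and} \qquad u_0 = \big(F_1(\theta_{1,0}), \dots, F_d(\theta_{d,0})\big).
\]

\citet{hagar2023} work under the conditions of the Bernstein-von Mises theorem \citep[Theorem 10.1]{vaart1998}. These are differentiability in quadratic mean with nonsingular Fisher information $\I(\theta_0)$, the existence of uniformly consistent tests, and a prior density that is continuous and positive at $\theta_0$. Their Theorem 1 expresses the conclusion of that theorem in terms of copulas. The result that needs an argument of its own, and the subject of this paper, is their Theorem 2. For positive priors of the form (\ref{eq:prior}) with absolutely continuous, twice differentiable copula densities, it asserts that
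\begin{enumerate}
\item[(a)] $\Pr(\D_2 \le \D_1) \to 1/2$ when $\nabla h(u_0) \ne 0$, and
\item[(b)] $\Pr(\D_2 \le \D_1) \to 1$ when $h$ has a local maximum at $u_0$.
\end{enumerate}
Their argument approximates $\mode{1}$ by the maximum likelihood estimator (MLE) and $\mode{2}$ by a Newton-Raphson step from $\mode{1}$. For (a), it treats this step as nearly constant. For (b), it examines the direction of the step in an eigenbasis and then argues separately against overshooting. The approximation errors are not bounded.

\subsection{Contributions}

We compute the difference $\D_2^2 - \D_1^2$ directly, using the fundamental theorem of calculus, the central limit theorem and Slutsky's lemma. The proof needs no MLE, Newton-Raphson approximation or overshooting argument. It also does not invoke the Bernstein-von Mises theorem or assume that any estimator is asymptotically normal.

We do not prove the theorem exactly as printed, because that statement is false in two respects. First, assertion (a) requires regularity that the original argument uses but the statement omits. We state that regularity and prove (a) under it. Second, assertion (b) fails even in completely regular models. We replace it by a formula for the limit, which shows exactly when (b) holds at a maximum of finite order and also covers saddle points.

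Section \ref{sec:main} contains the conditions, the theorem and its entire proof. Section \ref{sec:impl} gives the counterexamples, recovers a constant that Hagar and Stevens found by simulation, and relates the proof to earlier work. Section \ref{sec:disc} concludes. Maxima at which the whole Hessian vanishes are handled in Appendix \ref{app}.

\section{Relative Accuracy of Two Posterior Modes}\label{sec:main}

\subsection{Background}

We keep the assumptions of Section \ref{sec:claim} and write $\Sigma = \I(\theta_0)^{-1}$. The argument of \citet[Appendix C]{hagar2023} differentiates the log-posterior twice, treats the observed information as constant near $\theta_0$, and identifies the mode with a consistent estimator. The following conditions are precise forms of these steps.

\medskip\noindent
\textbf{Condition S (smoothness).} On a neighbourhood of $\theta_0$, the $f_j$ are twice differentiable and $\ell_n$ is almost surely twice continuously differentiable. For every sequence $\delta_n \downarrow 0$,
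\[
\sup_{\lVert \theta - \theta_0 \rVert \le \delta_n} \big\lVert n^{-1}\nabla^2 \ell_n(\theta) + \I(\theta_0) \big\rVert = o_p(1).
\]

\noindent
\textbf{Condition C (consistency).} Both modes exist with probability tending to one and converge in probability to $\theta_0$.
\medskip

By the law of large numbers and dominated convergence, the limit in Condition S holds in the classical setting, where the Hessian of $\log m(y \mid \cdot)$ has an integrable bound near $\theta_0$ and mean $-\I(\theta_0)$ at $\theta_0$. Section \ref{sec:need} explains why neither condition can be omitted.

In a model that is differentiable in quadratic mean, the score has mean zero and covariance $\I(\theta_0)$ \citep[Theorem 7.2]{vaart1998}. The central limit theorem thus gives
\[
Z_n := n^{-1/2}\, \Sigma\, \nabla \ell_n(\theta_0) \xrightarrow{d} Z \sim \mathcal{N}(0, \Sigma).
\]
Finally, we let $g = \log(p_2/p_1)$, $v = \nabla g(\theta_0)$ and $H = \nabla^2 g(\theta_0)$. The marginal densities cancel in $g$, so the chain rule gives $v = \Lambda \nabla h(u_0)$, where $\Lambda$ is diagonal with positive entries $f_j(\theta_{j,0})$. Hence $v = 0$ exactly when $\nabla h(u_0) = 0$, and in that case $H = \Lambda \nabla^2 h(u_0) \Lambda$.

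\subsection{The Limiting Probability}

\begin{theorem}\label{thm}
In the setting of Section \ref{sec:claim}, suppose that Conditions S and C hold.
\begin{enumerate}
\item[(a)] If $\nabla h(u_0) \ne 0$, then $\Pr(\D_2 \le \D_1) \to 1/2$.
\item[(b)] If $\nabla h(u_0) = 0$ and $H$ is not the zero matrix, then
\[
\Pr(\D_2 \le \D_1) \to \Pr(Z^\top Q Z \le 0), \qquad \text{where } Q = \Sigma H + H \Sigma.
\]
This limit equals $1$ if and only if $Q$ is negative semidefinite.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{thm}.} The equalities below hold on events whose probabilities tend to one. Let $a_n$ and $b_n$ converge in probability to $\theta_0$. By the fundamental theorem of calculus, $\nabla\ell_n(a_n) - \nabla\ell_n(b_n) = nJ_n(b_n - a_n)$, where $J_n$ is the average of $-n^{-1}\nabla^2\ell_n$ over the segment from $a_n$ to $b_n$. Condition S gives $J_n = \I(\theta_0) + o_p(1)$, so
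\begin{equation}\label{eq:ftc}
n(b_n - a_n) = \{\Sigma + o_p(1)\}\{\nabla\ell_n(a_n) - \nabla\ell_n(b_n)\}.
\end{equation}

Put $s_k = \nabla \log p_k$ and $\Delta_n = s_2(\mode{2}) - s_1(\mode{1})$. By Condition C, the modes are interior and satisfy $\nabla\ell_n(\mode{k}) = -s_k(\mode{k}) = O_p(1)$. Applying (\ref{eq:ftc}) to the pairs $(\theta_0, \mode{k})$ and $(\mode{1}, \mode{2})$ yields
\begin{equation}\label{eq:two}
\sqrt{n}\,(\mode{k} - \theta_0) = Z_n + o_p(1), \qquad n(\mode{2} - \mode{1}) = \{\Sigma + o_p(1)\}\Delta_n.
\end{equation}
Since $\D_2^2 - \D_1^2 = (\mode{1} + \mode{2} - 2\theta_0)^\top(\mode{2} - \mode{1})$, we obtain
\begin{equation}\label{eq:key}
n^{3/2}(\D_2^2 - \D_1^2) = \{2Z_n + o_p(1)\}^\top \{\Sigma + o_p(1)\} \Delta_n.
\end{equation}

In part (a), $\Delta_n \to v \ne 0$ in probability. By Slutsky's lemma, (\ref{eq:key}) converges in distribution to $2Z^\top \Sigma v$. This variable is normal with mean zero and positive variance, so $\Pr(\D_2 \le \D_1) \to 1/2$.

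In part (b), $s_1(\theta_0) = s_2(\theta_0)$. Each $s_k$ is differentiable at $\theta_0$, so (\ref{eq:two}) gives $\sqrt{n}\,\Delta_n = HZ_n + o_p(1)$. It follows from (\ref{eq:key}) that
\[
n^2(\D_2^2 - \D_1^2) \xrightarrow{d} 2Z^\top \Sigma H Z = Z^\top Q Z.
\]
We have $Q \ne 0$ because $\operatorname{tr}(HQ) = 2\operatorname{tr}(H\Sigma H) > 0$. The zero set of a nonzero polynomial has Lebesgue measure zero, so $Z^\top Q Z$ has no atom at $0$ and the probabilities converge. As $Z$ has a positive density, the limit is $1$ exactly when the open set $\{z : z^\top Q z > 0\}$ is empty. \qed

\medskip

At a local maximum $H$ is negative semidefinite, but $Q$ need not be. Corollary \ref{cor} gives two ways to recover the original conclusion. It uses the error in the information norm,
\[
\D_k^* = \big\{(\mode{k} - \theta_0)^\top \I(\theta_0) (\mode{k} - \theta_0)\big\}^{1/2}.
\]

\begin{corollary}\label{cor}
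Under Conditions S and C, suppose that $h$ has a local maximum at $u_0$ and $H \ne 0$. Then $\Pr(\D_2^* \le \D_1^*) \to 1$. If $\Sigma$ and $H$ commute, as they do when either is a multiple of the identity, then also $\Pr(\D_2 \le \D_1) \to 1$.
\end{corollary}

\noindent\textbf{Proof of Corollary \ref{cor}.} Using $\D_k^*$ inserts $\Sigma^{-1}$ after the first factor on the right of (\ref{eq:key}). The limit $2Z^\top \Sigma H Z$ becomes $2Z^\top H Z$, which is almost surely negative. If $\Sigma$ and $H$ commute, then $Q = 2\Sigma^{1/2} H \Sigma^{1/2}$ is negative semidefinite. \qed

\section{Scope and Implications of the Theorem}\label{sec:impl}

\subsection{Illustration with a Bivariate Normal Mean}\label{sec:normal}

We now show that assertion (b) of Section \ref{sec:claim} is false. Let $Y_i \sim \mathcal{N}(\theta_0, \Sigma)$ with $\Theta = \mathbb{R}^2$ and $\theta_0 = 0$, where the known matrix $\Sigma$ has unit variances and correlation $0.8$. We take $\mathcal{N}(0,1)$ and $\mathcal{N}(0, 1/9)$ marginal priors and the smooth, positive copula densities
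\[
c_1(u) = 1 \qquad \text{and} \qquad c_2(u) = 1 + \tfrac12 \cos(2\pi u_1)\cos(2\pi u_2).
\]
The Bernstein-von Mises conditions and Condition S hold. The priors are bounded and continuous, so the modes exist. Comparing the posterior at $\mode{k}$ with its value at the sample mean $\bar{Y}$ gives Condition C:
\begin{equation}\label{eq:cons}
\tfrac{n}{2}(\mode{k} - \bar{Y})^\top \Sigma^{-1}(\mode{k} - \bar{Y}) \le \log \sup p_k - \log p_k(\bar{Y}) = O_p(1).
\end{equation}

The point $u_0 = (1/2, 1/2)$ is a strict local maximum of $h$, with $\nabla^2 h(u_0) = -(4\pi^2/3) I_2$. Since $\Lambda = (2\pi)^{-1/2}\operatorname{diag}(1,3)$,
\[
H = -\frac{2\pi}{3}\begin{pmatrix} 1 & 0 \\ 0 & 9 \end{pmatrix} \qquad \text{and} \qquad Q = -\frac{4\pi}{3}\begin{pmatrix} 1 & 4 \\ 4 & 9 \end{pmatrix}.
\]
The determinant of $Q$ is negative, so the limit in Theorem \ref{thm}(b) is less than $1$. More precisely, $Z^\top Q Z > 0$ exactly when $Z_1/Z_2$ lies between $-4 - \sqrt{7}$ and $-4 + \sqrt{7}$. This ratio of the components of $Z$ is Cauchy with location $0.8$ and scale $0.6$, so
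\[
\Pr(\D_2 \le \D_1) \to 1 - \frac{1}{\pi}\arctan\frac{3\sqrt{7}}{41} \approx 0.939.
\]
The original argument takes the gradient of $g$ near a maximum to point at the maximizer. That step fails when the curvature of $g$ differs between directions.

\subsection{The Need for Regularity Conditions}\label{sec:need}

Without Condition S, assertion (a) fails as well. Let $\Theta = (0,1)^2$ and $m(y \mid \theta) = \frac14\exp(-\lVert y - \theta \rVert_1)$. This Laplace model is differentiable in quadratic mean \citep[Example 7.8]{vaart1998}, with $\I(\theta_0) = I_2$. The coordinatewise median $M_n$ is consistent and location equivariant, so it provides uniformly consistent tests. We take uniform marginal priors, $c_1 = 1$ and $c_2(u) = 1 + \frac14(1 - 2u_1)(1 - 2u_2)$. For odd $n$ and $M_n \in \Theta$,
\[
\ell_n(\theta) - \ell_n(M_n) \le -\lVert \theta - M_n \rVert_1, \qquad \lvert \log p_k(\theta) - \log p_k(M_n) \rvert \le \tfrac23 \lVert \theta - M_n \rVert_1.
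\]
Both modes then equal $M_n$. Thus $\Pr(\D_2 \le \D_1) \to 1$ along odd $n$, although $\nabla h(u_0) \ne 0$ for every $\theta_0 \ne (1/2, 1/2)$.

Condition C is needed because the Bernstein-von Mises conditions control the mass of the posterior and not its height. They allow a marginal prior density with an integrable pole away from $\theta_{j,0}$. For a normal mean, the posterior density is then unbounded for every $n$ and has no maximizer.

\subsection{Practical Implications}

\citet[Section 4.2]{hagar2023} simulate a regression model with $\Sigma = 5I_2$ and standard normal marginal priors. They compare the independence copula with an uncorrelated $t$-copula on four degrees of freedom. If $x_j$ denotes the $t_4$ quantile of $u_j$, then up to a constant
\[
h = \tfrac52\log(4 + x_1^2) + \tfrac52\log(4 + x_2^2) - 3\log(4 + x_1^2 + x_2^2).
\]
At the stationary points $x = (0,0)$ and $x = (1,1)$, the Hessians in $x$ have eigenvalues $(-1/4, -1/4)$ and $(4/15, -6/15)$, respectively. At both points $Q$ is a positive multiple of this Hessian. For consistent modes, Theorem \ref{thm} gives the limit $1$ at the maximum. At the saddle point it gives
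\[
\Pr(4Z_1^2 \le 6Z_2^2) = \frac{2}{\pi}\arctan\sqrt{3/2} \approx 0.564.
\]
This agrees with their Monte Carlo estimate of $0.563$ for a case that their theorem does not cover. By Corollary \ref{cor}, their design could not have exposed the failure of (b), since its $\Sigma$ is a multiple of the identity.

\subsection{Connections to Other Work}

The probability that one estimator is closer than another is the criterion of \citet{pitman1937}, and factoring a difference of squared errors is a standard way to study it \citep[see][]{keating1993}. Apart from \citet{hagar2023}, the closest work is that of \citet{ghosh1994, ghosh1996}, who used Edgeworth expansions to compare first-order efficient estimators under this criterion. The limit $1/2$ in part (a) is the familiar leading term in such comparisons. Equation (\ref{eq:ftc}) is the classical linearization of the score \citep{cramer1946, vaart1998}. It is also classical that the symmetrized product of two positive definite matrices can be indefinite \citep{strang1962}.

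Stochastic expansions of an individual posterior mode appear in \citet{okudo2023} and \citet{yano2026}, among others. Subtracting two expansions with $o_p(n^{-1})$ remainders would not settle part (b), where the modes differ by only $O_p(n^{-3/2})$. Our proof is short because it linearizes the score between the two modes themselves. The error term in (\ref{eq:two}) then multiplies $\Delta_n$, so it stays negligible however small $\Delta_n$ is. No third derivative of the likelihood is required.

\section{Discussion}\label{sec:disc}

Identity (\ref{eq:key}) reduces the comparison of two posterior modes to the sign of a polynomial in a Gaussian vector. In regular models, it confirms that neither copula is favoured asymptotically unless the true parameter is a stationary point of their log-ratio. It also shows that a local maximum does not guarantee an improvement in Euclidean distance. This correction supports the advice of Hagar and Stevens against choosing a copula in order to recover $\theta_0$ more accurately.

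The proof uses the form (\ref{eq:prior}) only to express $v$ and $H$ in terms of $h$. It therefore applies to any two positive, twice differentiable priors, including hierarchical priors that have these properties once the hyperparameters are integrated out. It also uses only that the modes are consistent stationary points, so it covers consistent local modes as well.

\appendix

\section{Stationary Points with Vanishing Hessian}\label{app}

Identity (\ref{eq:key}) remains valid when $H = 0$. We say that $g$ has \emph{order $r$} at $\theta_0$ if $g(\theta_0 + x) = g(\theta_0) + q(x) + o(\lVert x \rVert^r)$ for a nonzero homogeneous polynomial $q$ of degree $r$. Theorem \ref{thm} covers $r = 1$ and $r = 2$.

\begin{proposition}\label{prop}
Suppose that Conditions S and C hold, that $g$ has order $r \ge 3$ at $\theta_0$, and that both priors are $r$ times continuously differentiable near $\theta_0$. Then $\Pr(\D_2 \le \D_1) \to \Pr\{Z^\top \Sigma \nabla q(Z) \le 0\}$. If $h$ has a local maximum at $u_0$, then $\Pr(\D_2^* \le \D_1^*) \to 1$.
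\end{proposition}

\noindent\textbf{Proof of Proposition \ref{prop}.} Since $s_1$ is Lipschitz near $\theta_0$, (\ref{eq:two}) gives
\[
\lVert \Delta_n - \nabla g(\mode{2}) \rVert = \lVert s_1(\mode{2}) - s_1(\mode{1}) \rVert \le O_p(n^{-1}) \lVert \Delta_n \rVert.
\]
Taylor's theorem for $\nabla g$ and (\ref{eq:two}) give $n^{(r-1)/2}\nabla g(\mode{2}) = \nabla q(Z_n) + o_p(1)$. By the last display, the same holds with $\Delta_n$ in place of $\nabla g(\mode{2})$. Hence (\ref{eq:key}) yields
\[
n^{(r+2)/2}(\D_2^2 - \D_1^2) \xrightarrow{d} 2Z^\top \Sigma \nabla q(Z).
\]
In orthonormal coordinates with $\Sigma = \operatorname{diag}(\lambda_1, \dots, \lambda_d)$, the map $q \mapsto z^\top \Sigma \nabla q$ multiplies each monomial $z^\alpha$ by $\sum_j \alpha_j \lambda_j > 0$. The limit is therefore a nonzero polynomial in $Z$ and has no atom at $0$. For $\D_k^*$, the limit is $2Z^\top \nabla q(Z) = 2r\,q(Z)$ by Euler's identity. At a local maximum $q \le 0$, so this limit is almost surely negative. \qed

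\medskip

The restriction to finite order cannot be dropped, even when the two norms coincide. Let $Y_i \sim \mathcal{N}(\theta_0, I_2)$ with $\Theta = (0,1)^2$ and $\theta_0 = (1/4, 1/4)$, and take uniform marginal priors and $c_1 = 1$. Choose a smooth $\chi : \mathbb{R} \to [0,1]$ supported in $[3/4, 3]$ with $\chi' < 0$ on $[1,2]$, and set
\begin{gather*}
b(u) = \sum_{j \ge 2} e^{-j^2} \chi\big(4^j \lVert u - \theta_0 \rVert\big), \\
c_2(u) = 1 - b(u_1, u_2) + b(1 - u_1, u_2) + b(u_1, 1 - u_2) - b(1 - u_1, 1 - u_2).
\end{gather*}
The series converges uniformly with all its derivatives, and $c_2 - 1$ changes sign under each reflection $u_j \mapsto 1 - u_j$. Thus $c_2$ is a smooth, positive copula density. Near $\theta_0$ it equals $1 - b$, so $\theta_0$ is a local maximum. Condition C follows as in (\ref{eq:cons}).

Now let $n = 16^j$. When $1 < \sqrt{n}\,\D_2 < 2$, the vector $\Delta_n = \nabla \log c_2(\mode{2})$ is a positive multiple of $\sqrt{n}\,(\mode{2} - \theta_0) = Z_n + o_p(1)$. On this event (\ref{eq:key}) is positive, except with probability tending to zero. Along this subsequence, $\liminf \Pr(\D_2 > \D_1) \ge \Pr(1 < \lVert Z \rVert < 2) > 0$.

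\end{document}
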